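# Tight Guarantees for Classification Under Human Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine (SVM) that can pass some samples to a human expert should be trained with that option in mind. De, Okati, Zarezade and Gomez-Rodriguez obtained approximation guarantees for this problem by bounding a submodularity ratio $\gamma$. For SVMs with offset, their bound vanishes as the dataset grows. We prove that, for every kernel and every dataset size,

$$\gamma\ \ge\ \frac{3\sqrt3}{4}\cdot\frac{\min\{\delta,1/R\}^2}{R+6},$$

where $R$ is the normalized feature radius and $\delta$ measures the separation of the reduced convex hulls of the two classes. For $\delta\le 1/R$ and $R>6$, examples match this bound with $R-6$ in place of $R+6$. Without offset, we raise their bound of order $R^{-4}$ to the asymptotically exact value $\frac{3\sqrt3}{2}R^{-3}$. One SVM training and one sort achieve these values as approximation factors, and improving them by any fixed power of $R$ is NP-hard. When $R$ and $\delta>0$ are fixed, we give an approximation scheme.

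## 1 Introduction

Classifiers used in medical diagnosis or content moderation seldom work alone. A limited number of cases can go to a human expert, and the classifier only has to be accurate on the rest [2]. Training then becomes combinatorial, since the classifier and the outsourced samples must be chosen together.

De et al. [1] wrote this problem, for SVMs, as the maximization of $g-c$, where $g$ is the reduction in machine loss and $c$ is the human error. Their main result is a lower bound $\gamma^*$ on the submodularity ratio of $g$. It gives the distorted greedy algorithm [3] the approximation factor $1-e^{-\gamma^*}$. With an offset and $N$ samples, $\gamma^*$ decays at least as fast as $1/N$. They regarded this dependence as tight, attributed it to the instability of the offset, and left better bounds as an open problem.

In this work, we show that the dependence on $N$ can be removed, and we determine the worst-case ratio. More specifically, our bound exceeds $\gamma^*$ by a factor of at least $N/5$. For linear SVMs on non-separable data the gap can be of order $N^3$: there $\gamma^*\le R/N^3$, while our bound can be a constant. We also determine the ratio without offset. In both models, examples in at most two dimensions match the leading constants.

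We then turn to algorithms. Our bounds are achieved as approximation factors with a single SVM training, where the distorted greedy algorithm uses $O(nN)$ trainings for a budget of $n$ outsourced samples. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves their exponents. Finally, the factor $1-\varepsilon$ is achievable in time polynomial in $N$ and exponential only in the other parameters.

**Further related work.** We know of no later improvement of the bounds in [1], which followed a study of ridge regression [4]. Okati et al. [5] showed that, for a fixed model, optimal triage thresholds the difference between machine and human loss. They also proved an additive guarantee for smooth, strongly convex losses, which covers neither the hinge loss nor an unregularized offset. Triage after training for full automation was proposed by Raghu et al. [2]. Our contribution to that method is its analysis.

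Hardness is known for learning a halfspace classifier and rejector under the 0–1 loss [6], and for hard margin SVMs with outliers [7]. The latter problem has bicriteria approximation algorithms [8]. The oracle lower bound of [3] concerns arbitrary weakly submodular functions, so it does not constrain algorithms that see the training data.

We borrow several tools. Reduced convex hulls come from [9, 10], and our examples perturb the degenerate SVMs characterized in [11]. Encoding covering problems as halfspace problems goes back at least to [12]. Our approximation scheme combines Maurey's empirical method [13] with exhaustive search over a random sample [14].

## 2 Problem Formulation

In this section, we restate the problem of [1] in normalized form. Let $\{(x_i,y_i)\}_{i\in V}$ be a training set with $y_i\in\{-1,1\}$ and $N=|V|$. Let $V^\pm$ be its classes and $V_{\min}=\min\{|V^+|,|V^-|\}$. Given a feature map $\Phi$ and a regularization parameter $\lambda>0$, put

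$$z_i=\Phi(x_i)/\sqrt\lambda,\qquad R=\max_{i}\|z_i\|>0.$$

The parameter $\eta$ of [1] equals $R+2$. After rescaling $w$ by $\sqrt\lambda$, the loss of the classifier $\theta=(w,b)$ on sample $i$ is

$$\ell_i(\theta)=\|w\|^2+\big[1-y_i(\langle w,z_i\rangle+b)\big]_+ .$$

We call $y_i(\langle w,z_i\rangle+b)$ the *margin* of $i$. An SVM *without offset* fixes $b=0$.

For $A\subseteq V$, let $F_A=\sum_{i\in A}\ell_i$ and $F(A)=\min_\theta F_A(\theta)$. Let $\theta_A=(w_A,b_A)$ be a minimizer, with $\theta_\emptyset=0$. Each sample has a human error $c_i\ge0$, and $c(S)=\sum_{i\in S}c_i$. The goal is to outsource a set $S$ of at most $n$ samples so as to minimize $F(V\setminus S)+c(S)$. Equivalently,

$$\underset{|S|\le n}{\text{maximize}}\quad g(S)-c(S),\qquad\text{where } g(S)=F(V)-F(V\setminus S).\tag{1}$$

Let $\mathrm{OPT}$ be an optimal set. As in [1, 3], an algorithm *achieves factor* $\phi$ if it returns a feasible $S$ with

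$$g(S)-c(S)\ \ge\ \phi\, g(\mathrm{OPT})-c(\mathrm{OPT}).$$

The *submodularity ratio* [15] is the largest $\gamma\le1$ such that

$$\sum_{j\in L}\big[g(S\cup\{j\})-g(S)\big]\ \ge\ \gamma\,\big[g(S\cup L)-g(S)\big]\tag{2}$$

for all $|S|\le n$ and all $L\subseteq V\setminus S$. The proofs in [1] for SVMs with offset use the same restriction on $S$.

Given any $\gamma'\le\gamma$, the distorted greedy algorithm achieves factor $1-e^{-\gamma'}$ [3, Theorem 3]. That proof applies (2) only to the sets $S$ built by the algorithm, which are feasible. The algorithm starts from $\emptyset$ and never adds a sample whose marginal gain in $g$ is at most its human error.

## 3 Tight Approximation Guarantees for Support Vector Machines

In this section, we first bound the submodularity ratio from both sides, and then study which factors efficient algorithms can achieve.

**Weak submodularity.** For $0\le s\le V_{\min}$, define

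$$D(s)=\min\Big\{\Big\|\sum_{i\in V}\alpha_iy_iz_i\Big\|\ :\ \alpha\in[0,1]^V,\ \sum_{i\in V^+}\alpha_i=\sum_{i\in V^-}\alpha_i=s\Big\}.$$

Then $\Delta_{1/s}=D(s)/s$ is the distance between the reduced convex hulls of the two classes, in which no sample has weight above $1/s$. It is non-decreasing in $s$. For $n<V_{\min}$, we define the *separation*

$$\delta=\frac{D(V_{\min}-n)}{2(N-n)}\ \in\ [0,R/2].$$

Our main result is the following (proven in Appendix A).

**Theorem 1.** *For SVMs with offset, any feature map and any $n<V_{\min}$,*

$$\gamma\ \ge\ \psi(\delta),\qquad\text{where}\quad \psi(a)=\frac{3\sqrt3}{4}\cdot\frac{\min\{a,1/R\}^2}{R+6}.$$

For comparison, both bounds of [1] for SVMs with offset assume $n\le V_{\min}-\sigma^*N$ and satisfy

$$\gamma^*\le\frac{\min\{\delta_*,1/R\}^2}{(R+1)N}.\tag{3}$$

For linear SVMs, $\delta_*=\sigma^*\Delta_{1/s^*}/2$, where $s^*=\sigma^*N$ is the integer at which $\Delta_{1/s}$ takes its least positive value. For nonlinear SVMs, $\sigma^*>0$ is a parameter, $\delta_*=\sigma^*\Delta_1/2$, and the kernel matrix must have full rank. The next proposition quantifies the improvement (proven in Appendix B).

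**Proposition 2.** *For SVMs with offset:*

1. *Whenever one of these bounds applies with $\gamma^*>0$, we have $\delta\ge\delta_*$ and $\psi(\delta)\ge N\gamma^*/5$.*
2. *For linear SVMs on data that are not linearly separable, $\gamma^*\le R/N^3$.*
3. *For every $n<V_{\min}$, we have $\delta^2\ge\big(2V_{\min}-F(V)-2n\big)/N$.*

Here $2V_{\min}$ is the loss of the best constant classifier. Suppose that $R$ is bounded and that the fully automated SVM beats this loss by $2n+\Omega(N)$. Then Theorem 1 gives $\gamma=\Omega(1)$.

Without offset, the bound in [1] is $\min\{1/2,R^{-2}\}/(4+3R+R^2/2)$. We improve it for every $R$, and by a factor of order $R$ when $R$ is large (proven in Appendix A).

**Theorem 3.** *For SVMs without offset, any feature map and any $n$,*

$$\gamma\ \ge\ \psi_0=\frac{3\sqrt3}{2}\cdot\frac{\min\{1/2,R^{-2}\}}{R+7}.$$

**Tightness.** Let $\Gamma(R,d)$ be the infimum of $\gamma$ over instances with offset that have radius at most $R$ and separation at least $d>0$. Let $\Gamma_0(R)$ be the infimum over instances without offset that have radius at most $R$. These are determined as follows (proven in Appendix C).

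**Theorem 4.**

1. *If $R>6$ and $d\le1/R$, then*
$$\frac{3\sqrt3}{4}\cdot\frac{d^2}{R+6}\ \le\ \Gamma(R,d)\ \le\ \frac{3\sqrt3}{4}\cdot\frac{d^2}{R-6}.$$
2. *If $R>6$, then*
$$\frac{3\sqrt3}{2R^2(R+7)}\ \le\ \Gamma_0(R)\ \le\ \frac{3\sqrt3}{2R^2(R-2)}.$$
3. *For all $R>0$ and $d\le R/16$, we have $\Gamma(R,d)=\Theta\big(\min\{d,1/R\}^2/(R+1)\big)$, with absolute constants.*
4. *The upper bounds in parts 1 and 2 also bound the worst-case factor of the distorted greedy algorithm on these classes of instances.*

**Outline of the proofs.** Let $A=V\setminus S$ and $B=A\setminus L$. We bound the left side of (2) essentially as in [1]. The new step concerns the right side, $F(A)-F(B)$, for which we use no stability estimate. Instead, we bound it in two ways. Strong convexity gives a bound containing $-|A|(\|w_B\|-\|w_A\|)^2$. Comparison with the zero classifier gives a bound containing a positive multiple of $|A|$. A convex combination of the two cancels $|A|$ exactly. The leading constants then come from $\max_{x\ge0}x(1-x^2)=2/(3\sqrt3)$.

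**Triage with one training.** The following procedure applies the thresholding rule of [2, 5] to a list of classifiers.

> **Algorithm 1.** *Input:* a finite list $\Theta$ of classifiers.
>
> 1. For each $\theta\in\Theta$, take the $n$ samples with the largest values of $\ell_j(\theta)-c_j$. Let $S_\theta$ consist of those whose value is positive.
> 2. Return the set $S_\theta$ for which $F_{V\setminus S_\theta}(\theta)+c(S_\theta)$ is smallest.

A list of length one already achieves our bounds, with no condition on the budget (proven in Appendix A).

**Theorem 5.** *For every $n\le N$, Algorithm 1 with $\Theta=\{\theta_V\}$ achieves factor $\psi(\|w_V\|)$ with offset and factor $\psi_0$ without offset. With offset and $n<V_{\min}$, we have $\psi(\|w_V\|)\ge\psi(\delta)$.*

**Hardness.** From now on, $\gamma^\circ$ denotes $\psi(\delta)$ with offset and $\psi_0$ without offset. The exponents in $\gamma^\circ$ are optimal among all polynomial-time algorithms (proven in Appendix D).

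**Theorem 6.** *Fix $\xi\in(0,1)$. With or without offset, it is NP-hard to achieve factor $R^{\xi}\gamma^\circ$, even for linear SVMs with $\lambda=1$ and $c_i\in[0,4]$.*

*With offset, this remains true on instances with $\delta=\Theta(R^{-p})$, for any fixed integer $p\ge1$. On instances with offset and $w_V=0$, it is NP-hard to achieve any positive factor.*

**An approximation scheme.** In the hard instances, $R$ grows with the input. When the parameters are fixed, one can get arbitrarily close to the optimum (proven in Appendix E).

**Theorem 7.** *There is a randomized algorithm that, for any instance with or without offset and any $\tau\in(0,1]$, returns a feasible $S$ with*

$$\mathbb E[g(S)-c(S)]\ \ge\ g(\mathrm{OPT})-c(\mathrm{OPT})-\tau|\mathrm{OPT}|.$$

*Its running time is $2^{O(R^8/\tau^4)}$ times a polynomial in $1/\tau$ and the input size. If $\gamma^\circ>0$ and $\varepsilon\in(0,1)$, the choice $\tau=\varepsilon\gamma^\circ$ achieves factor $1-\varepsilon$ in expectation.*

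## 4 Conclusions

We have shown that the worst-case submodularity ratio of SVMs under human assistance depends on the radius and the separation of the data, and does not decay with the number of samples. The same quantity describes what polynomial-time algorithms can guarantee, up to a factor $R^\xi$ for every $\xi>0$.

These are worst-case statements about the training objective, and they are compatible with the empirical advantage of the distorted greedy algorithm reported in [1]. The leading constant of $\Gamma(R,d)$ for $d>1/R$ remains open. It would also be useful to reduce the exponent in Theorem 7, which is too large for practical use.

## A Proofs of Theorems 1, 3 and 5

The lemmas and facts used in Appendices A–E are proven in Appendix F.

**Theorems 1 and 3.** Let $|S|\le n$ and $A=V\setminus S$. With offset and $s=V_{\min}-n>0$, we first show that

$$\|w_A\|\ge\min\{\delta,1/R\}.\tag{4}$$

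This is the case distinction of [1], applied at $s$ instead of $s^*$.

*Case (a): $A$ contains a positive sample $i$ and a negative sample $j$ with margins at least 1 at $\theta_A$.* Adding the two margins gives $\langle w_A,z_i-z_j\rangle\ge2$. Hence $\|w_A\|\ge1/R$.

*Case (b): all $k$ samples in one class of $A$ have margin below 1.* Here $k\ge V_{\min}-|S|\ge s$. The weights of Lemma 8 equal 1 on that class, so they total $k$ in each class. Multiplying them by $s/k$ shows that $D(s)\le(s/k)\cdot2|A|\|w_A\|$. Moreover,

$$\frac{k}{|A|}\ge\frac{V_{\min}-|S|}{N-|S|}\ge\frac{s}{N-n}.$$

Hence $\|w_A\|\ge\delta$, which proves (4).

By Fact 11(d), $g(S\cup\{j\})-g(S)\ge\ell_j(\theta_A)$ for $j\in A$. Lemma 9 therefore gives (2) with ratio $\psi(\|w_A\|)$, which is at least $\psi(\delta)$ by (4). Without offset, it gives (2) with ratio $\psi_0$. ∎

**Theorem 5.** The returned set $S$ maximizes $\sum_{j\in S}(\ell_j(\theta_V)-c_j)$ over feasible sets. By Fact 11(d),

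$$g(S)-c(S)\ge\sum_{j\in S}(\ell_j(\theta_V)-c_j)\ge\sum_{j\in \mathrm{OPT}}\ell_j(\theta_V)-c(\mathrm{OPT}).$$

Now apply Lemma 9 with $A=V$ and $L=\mathrm{OPT}$. The last claim follows from (4) with $A=V$. ∎

## B Proof of Proposition 2

Let $s=V_{\min}-n$.

*Part 1.* Since $s\ge\sigma^*N$, we have $\delta\ge\sigma^*\Delta_{1/s}/2\ge\delta_*$. By (3),

$$\frac{\psi(\delta)}{\gamma^*}\ge\frac{3\sqrt3}{4}\cdot\frac{R+1}{R+6}\,N\ge\frac N5 .$$

*Part 2.* If no $\Delta_{1/t}$ is positive, then $\gamma^*=0$ by the convention of [1]. Otherwise, note that $D$ is convex, being a partial minimum of a convex problem, and that $D(1)=0$ by non-separability. For $1<t<t'$ with $D(t')>0$, it follows that

$$D(t)\le\frac{t-1}{t'-1}D(t')<\frac t{t'}D(t').$$

So $\Delta_{1/t}$ is strictly increasing where it is positive, and hence $D(s^*-1)=0$. Adding one unit of weight to each class gives $D(s^*)\le2R$. Thus $\delta_*=D(s^*)/(2N)\le R/N$, and (3) gives the claim.

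*Part 3.* Let $\alpha$ attain $D(s)$. Since $[x]_+\ge\alpha_ix$ for all $x$, every $\theta$ satisfies

$$F_V(\theta)\ge N\|w\|^2+2s-D(s)\|w\|\ge2s-\frac{D(s)^2}{4N}\ge2s-N\delta^2 .\qquad∎$$

## C Proof of Theorem 4

The lower bounds follow from Theorems 1 and 3, which are monotone in $R$ and $\delta$. Each example below has a size parameter $k$ and a set $L$. We set $n=|L|$, use $\gamma\le\sum_{j\in L}g(\{j\})/g(L)$, and let $k\to\infty$.

*Part 1.* Put $P=R-1$ and $\beta=2dP/(P-2)$, so that $\beta\le4/R<1$. Take $z_i=(\beta y_i,t_i)\in\mathbb R^2$, with

- $k$ positive samples at $t=-P$;
- $k$ negative samples at $t=-P+2\sqrt3$;
- a set $L$ of $l=\lceil\sqrt3k/P\rceil+1$ positive samples at $t=P$.

All norms are at most $R$. The first coordinate gives $D(s)\ge2\beta s$. Hence $\delta\ge\beta(k-l)/(2k)$, which tends to $\frac\beta2(1-\sqrt3/P)>d$.

Let $A$ be $V$ or $V\setminus\{j\}$ with $j\in L$. Spread total weight $\sqrt3k/P$ evenly over $L\cap A$, and total weight $k-\sqrt3k/P$ evenly over the other positives. The weighted sum of their $t_i$ is $k(-P+2\sqrt3)$. Lemma 10 gives $F(A)=2k-\beta^2k^2/|A|$, and so

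$$g(\{j\})=\frac{\beta^2k^2}{N(N-1)}\le\frac{\beta^2}4 .$$

On $V\setminus L$, the classifier $w=(0,-1/\sqrt3)$, $b=1-P/\sqrt3$ has all margins equal to 1. Thus $F(V\setminus L)\le2k/3$, and

$$g(L)\ge\frac{4k}3-\frac{\beta^2k}2\ge\frac{4k}{3}\Big(1-\frac6{R^2}\Big).$$

In the limit,

$$\Gamma(R,d)\le\frac{3\sqrt3}4\cdot\frac{d^2(R-1)}{(R-3)^2(1-6/R^2)}\le\frac{3\sqrt3}4\cdot\frac{d^2}{R-6}.$$

The last step uses $(R-3)^2(1-6/R^2)\ge(R-3)^2-6\ge(R-1)(R-6)$.

*Part 2.* In one dimension, take $k$ negatives at $z=\sqrt3$ and a set $L$ of $l=\lceil\sqrt3k/(R-2)\rceil$ positives at $z=R$. Let $A$ be $V$ or $V\setminus\{j\}$ with $j\in L$.

By Lemma 8, $w=1/R$ is optimal for $A$ if the positives can carry total weight $(\sqrt3k+2|A|/R)/R$. It suffices that $(l-1)R\ge\sqrt3k+2(k+l)/R$. This holds for large $k$, because

$$\frac{\sqrt3\,(R-2/R)}{R-2}>\sqrt3+\frac2R.$$

Hence $g(\{j\})=R^{-2}$ and $F(V)\ge k$. The choice $w=-1/\sqrt3$ gives $F(V\setminus L)\le k/3$. So $\gamma\le 3l/(2kR^2)$, which tends to the stated bound.

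*Part 3.* Suppose first that $R\le16$. Then $d\le1$ and $\min\{d,1/R\}\ge d/16$, so it suffices to prove $\Gamma(R,d)\le9d^2$. This is trivial for $d\ge1/3$.

For $d<1/3$, put $\beta=3d\le\min\{1,R\}$. Take $k$ negatives and $k+1$ positives with $z_i=\beta y_i$, and let $L$ consist of two positives. Then $\delta\to\beta/2>d$. Lemma 10, applied with the smaller class as the first class, gives $g(\{j\})\le\beta^2/4$ for $j\in L$, and

$$g(L)=2-\beta^2\Big(\frac{k^2}{2k+1}-\frac{(k-1)^2}{2k-1}\Big)\to2-\frac{\beta^2}2\ge\frac32 .$$

Thus $\Gamma(R,d)\le\beta^2/3=3d^2$.

Now suppose that $R>16$. Part 1 covers $d\le1/R$, so it suffices to prove $\Gamma(R,R/16)\le64/R^3$. Put $P=R/2$. Each class consists of three groups, which we describe by their vectors $y_iz_i$:

- $k$ copies of $(P,0)$;
- $k$ copies of $(-2,2)$;
- $l=\lceil2k/P\rceil+1$ copies of $(P,-P)$.

Let $L$ be the union of the two third groups. Then $V_{\min}-n=2k-l$ and $N-n=4k$. The first coordinate gives $D(2k-l)\ge2[(k-l)P-2k]$, so $\liminf\delta\ge(P-4)/4>R/16$.

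Let $A$ be $V$ or $V\setminus\{j\}$ with $j\in L$. In each class, give the three groups total weights $|A|/P^2$, $k$ and $2k/P$. For large $k$, these weights satisfy Lemma 8 at $w=(1/P,0)$, $b=0$. Hence $g(\{j\})=P^{-2}$ and $F(V)\ge2k+4k/P+4k/P^2$.

On $V\setminus L$, the classifier $w=(1/P,\,1/2+1/P)$, $b=0$ has all margins equal to 1 and total loss $k+4k/P+8k/P^2$. So $g(L)\ge k-4k/P^2\ge k/2$. The limiting ratio is at most $8/P^3=64/R^3$.

*Part 4.* In the examples of parts 1 and 2, give each sample of $L$ human error $\beta^2/4$ and $R^{-2}$, respectively. Give every other sample human error 4.

For large $k$ we have $N/(k-n)<4$ in both examples. By Fact 12 and the computations above, $\mathrm{OPT}\subseteq L$ and $g(\{j\})\le c_j$ for all $j\in V$. The distorted greedy algorithm therefore returns $\emptyset$, and any factor it achieves is at most $c(\mathrm{OPT})/g(\mathrm{OPT})$.

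Put $X=g(L)-c(L)$, which is positive for large $k$. By optimality of $\mathrm{OPT}$,

$$\frac{c(\mathrm{OPT})}{g(\mathrm{OPT})}\le\frac{c(\mathrm{OPT})}{c(\mathrm{OPT})+X}\le\frac{c(L)}{g(L)}.$$

The last ratio is the one estimated in parts 1 and 2. ∎

## D Proof of Theorem 6

We reduce from Vertex Cover. Let $(U,E)$ be a graph with $E\ne\emptyset$. The target cover size $n$, with $1\le n\le|U|$, is also our budget. Put

$$M=|U|+|E|,\qquad T=(100M)^{\lceil2/\xi\rceil},$$

so that $T\ge T^\xi\ge10^4M^2$.

Take orthonormal vectors $f$, $e_0$ and $e_v$ for $v\in U$. Set $a_v=e_v$ for vertices and $a_{uv}=e_0-e_u-e_v$ for edges. The *triple* of an edge $uv$ is $\{u,v,uv\}$, and its three vectors sum to $e_0$. Samples are either *cheap*, with human error $c_0$, or *expensive*, with human error 4.

- **With offset.** Let $\beta=T^{-p}$ and $c_0=\beta^2$. For each $j\in U\cup E$ there is a cheap positive at $\beta f+Ta_j$. There are also $T$ expensive positives at $\beta f$ and $T$ expensive negatives at $-\beta f+e_0$.
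- **Without offset.** Let $c_0=T^{-2}$. For each $j\in U\cup E$ there is a cheap positive at $T(f+a_j)$. There are also $n+1$ cheap positives at $Tf$ and $T$ expensive negatives at $3f+e_0$.

Both instances are rational and of polynomial size, with $N\le3T$ and $R\ge T$. Since $N/(T-n)<4$, Fact 12 shows that optimal sets contain only cheap samples.

**Step 1: sets that miss a triple.** Let $S$ be a feasible set of cheap samples that is disjoint from some triple, and let $A=V\setminus S$. The empty set is one such set. We claim that $g(S)\le c(S)$.

With offset, give weight 1 to the triple and to $T-3$ expensive positives. Lemma 10 gives $w_A=\beta Tf/|A|$ and $F(A)=2T-\beta^2T^2/|A|$. Hence

$$g(S)=\frac{\beta^2T^2|S|}{N(N-|S|)}\le c_0|S|.$$

Without offset, consider $w=f/T$. Positives have margin 1 and negatives have margin $-3/T$. Give weight 1 to the triple and to all negatives, so that their contributions to $\sum_i\alpha_iy_iz_i$ cancel. Give weight $2|A|/T^2\le1$ to one remaining sample at $Tf$. By Lemma 8, $w_A=f/T$, and so $g(S)=c_0|S|$.

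A set that meets every triple yields a vertex cover of at most the same size, by replacing each edge with an endpoint. So if there is no cover of size at most $n$, the optimal value of (1) is 0.

**Step 2: covers.** Let $C$ be a vertex cover with $|C|\le n$, and put $\omega=e_0+\sum_{v\in C}e_v$. Then $\|\omega\|^2\le M$, and $\langle\omega,a_j\rangle\le0$ for all $j\in(U\cup E)\setminus C$.

At the minimizer $\theta_V$ from Step 1, $w_V$ is orthogonal to $\omega$ and every negative has hinge loss at least 1. Replace $w_V$ with $w_V-\omega/(6M)$. On $V\setminus C$, no positive margin decreases, and the hinge loss of each negative drops by $1/(6M)$. The squared norm grows by at most $1/(36M)$. Therefore

$$g(C)\ge\frac T{6M}-\frac{3T}{36M}=\frac T{12M}.$$

It follows that $g(\mathrm{OPT})\ge g(C)-c(C)\ge T/(13M)$, while $c(\mathrm{OPT})\le Mc_0$.

**Step 3: the value of $\gamma^\circ$.** With offset, $D(s)=2\beta s$ for $s\le T$. The $f$-coordinate gives the lower bound. The weights of Step 1, with weight 1 on the negatives and all scaled by $s/T$, attain it. Hence

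$$\delta=\frac{\beta(T-n)}{N-n}\in[\beta/3,\beta/2].$$

Also $R=\sqrt{3T^2+\beta^2}\le2T-6$, so $\delta\le1/R$ and $\delta=\Theta(R^{-p})$. Without offset, $R=2T$. In both models, $\gamma^\circ\ge c_0/(18T)$.

**Step 4: conclusion.** If a cover of size at most $n$ exists, then

$$R^\xi\gamma^\circ g(\mathrm{OPT})\ge10^4M^2\cdot\frac{c_0}{18T}\cdot\frac T{13M}>Mc_0\ge c(\mathrm{OPT}).$$

So an algorithm with factor $R^\xi\gamma^\circ$ returns a set with $g(S)-c(S)>0$ if and only if such a cover exists. This sign can be computed in polynomial time, since rational convex quadratic programs can be solved exactly in polynomial time [16].

For the last claim, use the instance with offset and $\beta=0$. Steps 1 and 2 still hold, with $w_V=0$ and $c(\mathrm{OPT})=0$. Any positive factor then distinguishes the two cases. ∎

## E Proof of Theorem 7

Let $q=\lceil(4R^2/\tau)^4\rceil$, and draw $I_1,\dots,I_q$ independently and uniformly from $V$. Let $\mathcal G$ be the set of multiples of $\tau/N$ in $[-R-2,R+2]$. Without offset, let $\mathcal G=\{0\}$. Run Algorithm 1 on the list that contains $\theta_V$ and, for every $b\in\mathcal G$:

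- the classifier $(u_b,b)$, where $u_b$ minimizes $F_V(\cdot,b)$;
- the classifiers $\big(\frac{N}{2kq}\sum_{t\in J}y_{I_t}z_{I_t},\ b\big)$, for all $1\le k\le N$ and $J\subseteq\{1,\dots,q\}$.

This takes the stated time and needs only inner products between samples.

Let $m=|\mathrm{OPT}|$, $B=V\setminus\mathrm{OPT}$ and $k=|B|$. For each $\theta$, the set $S_\theta$ minimizes $F_{V\setminus S}(\theta)+c(S)$ over feasible $S$. So the value of the returned set falls short of the optimum of (1) by at most

$$\min_{\theta\in\Theta}F_B(\theta)-F(B).$$

This is 0 if $m=0$ or $k=0$, so assume that $m,k\ge1$.

By Fact 11(c), we may choose $\theta_B$ and $b\in\mathcal G$ with $|b-b_B|\le\tau/(2N)$. Then $F_B(w_B,b)\le F(B)+\tau m/2$. Since $2R^2/q^{1/4}\le\tau/2$, it suffices to find a listed classifier $(w,b)$ with

$$\mathbb E\,F_B(w,b)-F_B(w_B,b)\le 2mR^2/q^{1/4}.\tag{5}$$

*Case (a): $m<N/(2q^{1/4})$.* By optimality of $u_b$, the functions $\ell_i(\cdot,b)$ have subgradients $p_i=2u_b-\alpha_iy_iz_i$ at $u_b$, with $\alpha_i\in[0,1]$ and $\sum_{i\in V}p_i=0$. This implies $\|2u_b\|\le R$ and $\|p_i\|\le2R$. Hence $\bar p=\sum_{i\in B}p_i=-\sum_{i\in\mathrm{OPT}}p_i$ has norm at most $2mR$. By strong convexity,

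$$F_B(u_b,b)-F_B(w_B,b)\le\langle\bar p,u_b-w_B\rangle-k\|u_b-w_B\|^2\le\frac{\|\bar p\|^2}{4k}\le\frac{m^2R^2}k .$$

Since $k\ge N/2$, this is at most $mR^2/q^{1/4}$.

*Case (b): $m\ge N/(2q^{1/4})$.* Take the weights of Lemma 8 for $B$, extended by zero to $V$. For the analysis, put each $t$ into $J$ independently with probability $\alpha_{I_t}$. The corresponding listed vector $w$ is an average of $q$ independent, identically distributed vectors, and

$$\mathbb E\,w=w_B,\qquad \mathbb E\|w-w_B\|^2\le\frac1q\cdot\frac{N^2}{4k^2}\cdot\frac kN R^2=\frac{NR^2}{4kq}=:\sigma^2 .$$

Thus $\mathbb E\|w\|^2\le\|w_B\|^2+\sigma^2$, and each hinge loss grows by at most $R\sigma$ in expectation. The left side of (5) is at most

$$k(\sigma^2+R\sigma)\le\frac{NR^2}{\sqrt q}\le\frac{2mR^2}{q^{1/4}}.$$

This proves the additive guarantee. Finally, $\ell_j(\theta_V)\ge\gamma^\circ$ for every $j$, by (4) with offset and by (9) below without offset. Fact 11(d) then gives $g(\mathrm{OPT})\ge\gamma^\circ m$, which proves the last claim. ∎

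## F Lemmas and Facts

**Lemma 8 (optimality conditions).** *For nonempty $A$, the classifier $(w,b)$ minimizes $F_A$ if and only if there are weights $\alpha\in[0,1]^A$ such that*

$$2|A|w=\sum_{i\in A}\alpha_iy_iz_i,\qquad\sum_{i\in A}\alpha_iy_i=0,$$

*with $\alpha_i=1$ when the margin of $i$ is below 1, and $\alpha_i=0$ when it is above 1. Without offset, the second equation is omitted.*

*Proof.* This is the standard condition $0\in\partial F_A(w,b)$, written out with the sum rule. ∎

**Lemma 9.** *For $L\subseteq A\subseteq V$, SVMs with offset satisfy*

$$\sum_{j\in L}\ell_j(\theta_A)\ \ge\ \psi(\|w_A\|)\,\big[F(A)-F(A\setminus L)\big].$$

*Without offset, the same holds with $\psi_0$ in place of $\psi(\|w_A\|)$.*

*Proof.* Assume that $L\neq\emptyset$, and write

$$B=A\setminus L,\quad G=F(A)-F(B),\quad a=\|w_A\|,\quad r=\|w_B\|,\quad x=|r-a|.$$

By Fact 11(b), $a$, $r$ and $x$ are at most $1/\sqrt2$. Let $\nu=2$ with offset and $\nu=1$ without offset. Choose $\theta_B$ as in Fact 11(c). Then every sample has hinge loss at most $\nu(1+Rr)$ at $\theta_B$.

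Fact 11(a) gives $F(A)+|A|x^2\le F_A(\theta_B)=F(B)+\sum_{j\in L}\ell_j(\theta_B)$. Hence

$$G-|L|r^2\le\nu|L|(1+Rr)-|A|x^2.\tag{6}$$

Fact 11(b) gives $F(A)\le|A|(1-a^2)$ and $F(B)\ge|B|r^2$. Since $x^2\le a^2+r^2$,

$$G-|L|r^2\le|A|(1-a^2-r^2)\le|A|(1-x^2).\tag{7}$$

Multiply (6) by $1-x^2$, multiply (7) by $x^2$, and add. The terms in $|A|$ cancel, leaving

$$G-|L|r^2\le\nu|L|(1+Rr)(1-x^2).$$

Now $r^2\le1/2$ and $r(1-x^2)\le a+x(1-x^2)\le a+2/(3\sqrt3)$. Therefore

$$G\le|L|\,Q(a),\qquad\text{where } Q(a)=\frac12+\nu\Big(1+Ra+\frac{2R}{3\sqrt3}\Big).\tag{8}$$

Note that $a^2/Q(a)$ is increasing in $a$.

With offset, we use $\ell_j(\theta_A)\ge a^2$. For $\mu=\min\{a,1/R\}$,

$$\frac{a^2}{Q(a)}\ge\frac{\mu^2}{Q(\mu)}\ge\frac{\mu^2}{\frac92+\frac{4R}{3\sqrt3}}\ge\psi(a),$$

because $\frac92\le6\cdot\frac4{3\sqrt3}$. Together with (8), this proves the first claim.

Without offset, we use the following bound, which also appears in [1]:

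$$\ell_j(\theta_A)\ge a^2+[1-Ra]_+\ge\min\{1/2,R^{-2}\}.\tag{9}$$

It is clear for $a\ge1/R$. On $[0,1/R]$, the function $a^2+1-Ra$ is non-increasing if $R^2\ge2$, and is at least $1-R^2/4\ge1/2$ otherwise.

If $a\le1/R$, combine (9) with $Q(a)\le Q(1/R)$. If $a>1/R$, use $\ell_j(\theta_A)\ge a^2$ and the monotonicity of $a^2/Q(a)$. In both cases,

$$\frac{\ell_j(\theta_A)}{Q(a)}\ge\frac{\min\{1/2,R^{-2}\}}{\frac52+\frac{2R}{3\sqrt3}}\ge\psi_0,$$

because $\frac52\le7\cdot\frac2{3\sqrt3}$. ∎

**Lemma 10.** *Consider an SVM with offset in which $z_i=\beta y_if+t_i$, where $f$ is a unit vector, $t_i\perp f$ and $0\le\beta\le1$. Suppose that one class of $A$ has $k\ge1$ samples. Suppose also that the other class has weights $\alpha_i\in[0,1]$ of total $k$ for which $\sum\alpha_it_i$ equals the sum of the $t_i$ over the first class. Then*

$$w_A=\frac{\beta k}{|A|}f,\qquad F(A)=2k-\frac{\beta^2k^2}{|A|}.$$

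*Moreover, at some minimizer, every sample of the first class has hinge loss at least 1.*

*Proof.* By symmetry, assume that the first class is negative. Take $w=\beta kf/|A|$ and $b=1-\beta^2k/|A|$. Positives have margin 1. Negatives have margin $2\beta^2k/|A|-1$, which is at most 0 since $|A|\ge2k$.

Give weight 1 to every negative. Then $\sum\alpha_iy_i=0$ and $\sum\alpha_iy_iz_i=2k\beta f=2|A|w$. By Lemma 8, $(w,b)$ is optimal, and evaluating $F_A(w,b)$ gives the formula. ∎

**Fact 11.** *For every $A\subseteq V$, with or without offset:*

- *(a) $F_A(w,b)\ge F(A)+|A|\|w-w_A\|^2$ for every classifier $(w,b)$.*
- *(b) $|A|\|w_A\|^2\le F(A)\le|A|(1-\|w_A\|^2)$, and $\|w_A\|^2\le1/2$.*
- *(c) Some minimizer satisfies $|b_A|\le1+R\|w_A\|$.*
- *(d) For $L\subseteq A$, $\ \sum_{j\in L}\ell_j(\theta_A)\le F(A)-F(A\setminus L)\le\sum_{j\in L}\ell_j(\theta_{A\setminus L})$.*

*Proof.* (a) For $\theta=(w,b)$ and $t\in(0,1)$, convexity of the hinge loss gives

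$$F(A)\le F_A\big((1-t)\theta_A+t\theta\big)\le(1-t)F(A)+tF_A(\theta)-t(1-t)|A|\|w-w_A\|^2 .$$

Rearrange, divide by $t$ and let $t\to0$.

(b) The first inequality holds because hinge losses are non-negative. The second is (a) at $(0,0)$. Together they bound the norm.

(c) If $b>1+R\|w\|$, lower $b$ to this value. The positives keep hinge loss 0, and no negative's loss increases. The case $b<-1-R\|w\|$ is symmetric.

(d) Use $F(A\setminus L)\le F_{A\setminus L}(\theta_A)$ and $F(A)\le F_A(\theta_{A\setminus L})$. ∎

**Fact 12.** *Suppose that $V$ contains $K>n$ identical labeled samples, and that $j$ is one of them. Then every feasible $S$ containing $j$ satisfies $g(S)-g(S\setminus\{j\})\le N/(K-n)$. In particular, if $c_j>N/(K-n)$, no optimal set contains $j$.*

*Proof.* By Fact 11(d), the difference is at most $\ell_j(\theta_{V\setminus S})$. At least $K-n$ copies of $j$ remain in $V\setminus S$. By Fact 11(b), $(K-n)\,\ell_j(\theta_{V\setminus S})\le F(V\setminus S)\le N$. ∎
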